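# Certifying Nearest Prototype Classifiers for All $\ell_p$-Distances and $\ell_q$-Threat Models

Claude

*Autonomous unpublished manuscript*

## Abstract

To certify a nearest prototype classifier (NPC) is to bound from below the distance of an input to the decision boundary. Voráček and Hein (2022) determined when this distance can be computed efficiently if decisions use the $\ell_p$-distance, perturbations are measured in $\ell_q$, and $p,q\in\{1,2,\infty\}$. We extend both of their classifications to all rational exponents, and we determine how good an efficient certificate can be in the hard cases. With $n$ prototypes in the correct class and dimension $d$, the best approximation factor is asymptotically $(\ln n)^{1/q}$ for $p=1$, exactly $2$ for $p=q=\infty$, and $d^{1/q}$ up to lower-order terms in the exponent for $p=\infty>q$. For every other $p\neq2$, even exponential factors are NP-hard. With only two prototypes a new tractable region appears: on $\mathbb R^d$, for finite $q$ and finite $p\ne2$, the problem is polynomial if $q<p-1$ or $q=p-1\ge2$, and NP-hard otherwise.

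## 1. Introduction

A robustness certificate guarantees that no perturbation below a given size changes a prediction. It is useful if it can be computed efficiently and is close to the true minimal adversarial perturbation. NPCs are simple enough that one can hope to understand exactly when these two requirements are compatible.

Saralajew et al. (2020) certify NPCs through the hypothesis margin, a bound that Khan et al. (2026) combine with Lipschitz embeddings. Wang et al. (2019) compute minimal perturbations for Euclidean nearest neighbor classifiers. The closest work is that of Voráček and Hein (2022), who classify both the exact problem and its two-prototype relaxation for $p,q\in\{1,2,\infty\}$. Several of their arguments allow arbitrary $q$, but for $p\notin\{1,2,\infty\}$ they treat only the relaxation with $q=\infty$. They do not bound the ratio between their certificates and the true radius.

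The same optimization problem arises for counterfactual explanations. For $k$-nearest neighbors with fixed $k$, Barceló et al. (2025) show tractability for $p=q=2$ and NP-completeness for $p=q=1$. Artelt et al. (2025) survey this area. They also prove inapproximability, for $k$-nearest neighbor models among others, of a penalized objective that trades distance against prediction loss.

**Contributions:** we strengthen the two complexity theorems of Voráček and Hein as follows.

A) We classify the two-prototype problem for all rational or infinite $p,q$. On $\mathbb R^d$ there is a tractable non-convex region, bounded by the line $q=p-1$. On $[0,1]^d$ this region becomes NP-hard.

B) For $1<p<\infty$, $p\ne2$, and every $q$, the minimal adversarial perturbation is NP-hard to approximate even within exponential factors.

C) For $p\in\{1,\infty\}$ we give certificates with guaranteed approximation factors, together with matching hardness results. This covers all five cases in which Voráček and Hein found the exact problem NP-hard.

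D) For $p=q=\infty$ we show that their lower bound is always within a factor $2$ of the truth. No polynomial-time certificate guarantees a smaller constant unless P = NP.

## 2. Certification of NPCs for General Exponents

The exponents $p,q\in[1,\infty]$ are fixed, and each is rational or infinite. The domain $\mathcal X$ is $\mathbb R^d$ or $[0,1]^d$. The input consists of a point $z$ with label $y$ and prototypes $w_i$, all of them rational points **of $\mathcal X$**. Its bit length is $L$. The prototypes of class $y$ are indexed by $I_y$ and the others by $I_y^c$. Both sets are non-empty, and $n=|I_y|$.

**Definition 2.1.** For $i\in I_y$ and $j\in I_y^c$ let

$$\rho_p^q(z)_{i,j}=\min\{\|x-z\|_q : x\in\mathcal X,\ \|x-w_i\|_p\ge\|x-w_j\|_p\},$$

$$r_p^q(z)_j=\min\{\|x-z\|_q : x\in\mathcal X,\ \|x-w_i\|_p\ge\|x-w_j\|_p\ \ \forall i\in I_y\}.$$

The **minimal adversarial perturbation** is $\epsilon_p^q(z)=\min_j r_p^q(z)_j$. The **pairwise lower bound** on it, used by Voráček and Hein, is

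$$\underline\epsilon_p^q(z)=\min_{j\in I_y^c}\max_{i\in I_y}\rho_p^q(z)_{i,j}.$$

These values are usually irrational, so we specify what it means to compute them.

**Definition 2.2.** A quantity is **Poly** if it can be computed with additive error $2^{-k}$ in time polynomial in $L$ and $k$. It is **NP-hard** if this task is NP-hard, with $k$ given in unary. An **$\alpha$-certificate** is a deterministic polynomial-time algorithm whose output always lies in $[\epsilon_p^q(z)/\alpha,\ \epsilon_p^q(z)]$.

### 2.1. The complexity for two prototypes

**Theorem 2.3.** For $\mathcal X=\mathbb R^d$, the quantity $\rho_p^q(z)_{i,j}$ is Poly if

$$p\in\{2,\infty\}\quad\text{or}\quad q=\infty\quad\text{or}\quad q<p-1\quad\text{or}\quad q=p-1\ge2,$$

and NP-hard otherwise. For $\mathcal X=[0,1]^d$ it is Poly if $p\in\{2,\infty\}$ or $q=\infty$, and NP-hard otherwise.

| $\ell_p$-distance | $q<p-1$ | $q=p-1<\infty$ | $p-1<q<\infty$ | $q=\infty$ |
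|---|---|---|---|---|
| $p=1$ | – | – | NP-hard† | Poly† |
| $1<p<2$ | – | – | **NP-hard** | Poly† |
| $p=2$ | – | Poly† | Poly† | Poly† |
| $2<p<3$ | **Poly** | **NP-hard** | **NP-hard** | Poly† |
| $3\le p<\infty$ | **Poly** | **Poly** | **NP-hard** | Poly† |
| $p=\infty$ | Poly († for $q=1,2$) | – | – | Poly† |

*Table 1. Theorem 2.3 on $\mathbb R^d$. Entries marked † are due to Voráček and Hein (2022) or earlier work.*

In particular, in the usual setting $p=q$, two prototypes suffice for NP-hardness for every finite $p\neq2$. This hardness concerns high precision only. A standard knapsack argument (cf. Ibarra and Kim, 1975) shows that the pairwise bound can always be approximated well.

**Proposition 2.4.** For all $p,q$ and both domains, given $\gamma\in(0,1)$ and $k$, one can compute a number between $(1-\gamma)\rho_p^q(z)_{i,j}-2^{-k}$ and $\rho_p^q(z)_{i,j}$ in time polynomial in $L$, $k$ and $1/\gamma$.

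### 2.2. Optimal certificates for the minimal adversarial perturbation

The pairwise bound considers one prototype of the correct class at a time. For the $\ell_\infty$-distance this loses at most a factor two.

**Theorem 2.5.** It holds that $\underline\epsilon_\infty^\infty(z)\le\epsilon_\infty^\infty(z)\le2\,\underline\epsilon_\infty^\infty(z)$.

The next theorem shows that this factor is optimal and treats all other exponents.

**Theorem 2.6.** On both domains, $\epsilon_p^q(z)$ is Poly if $p=2$ or $(p,q)=(1,\infty)$, and NP-hard otherwise. In the hard cases, $\alpha$-certificates exist for the factors in the middle column of Table 2. Unless P = NP, they do not exist for the factors in the last column, for any constants $\eta\in(0,1)$ and $c\in\mathbb N$. The hardness results hold with $|I_y^c|=1$.

| Exponents | Achievable factor | NP-hard factor |
|---|---|---|
| $p=1$, $q<\infty$ | $((1+o(1))\ln n)^{1/q}$ | $((1-\eta)\ln n)^{1/q}$ |
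| $p=q=\infty$ | $2$ | $2-\eta$ |
| $p=\infty$, $q<\infty$ | $2d^{1/q}$ | $d^{(1-\eta)/q}$ |
| $1<p<\infty$, $p\neq2$, any $q$ | – | $2^{(n+d)^c}$ |

*Table 2. Approximability of $\epsilon_p^q(z)$. The $o(1)$ refers to $n\to\infty$.*

The assumption that the prototypes lie in $\mathcal X$ matters. The reduction of Voráček and Hein for $p=\infty$ places them outside $[0,1]^d$, and then even the existence of an adversarial example is NP-hard to decide. Our reduction for $p=\infty$ needs no box constraints.

### 2.3. How the proofs work

For finite $p$ and $q$, the two-prototype problem is a resource allocation problem. Moving one coordinate by a large amount $t$ costs $t^q$ and contributes about $t^{p-1}$ to the constraint.

If $q>p-1$ and $p\neq2$, a coordinate can have two equally efficient positions, and such coordinates encode subset sum. If $q<p-1$, concentrating the perturbation is efficient. We deduce that all but a bounded number of coordinates are determined by a single multiplier, which leaves a problem of bounded dimension. On the line $q=p-1$ the answer depends on whether Minkowski's inequality or its reverse holds for the exponent $p-2$. This explains the threshold $p=3$.

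Several ingredients are borrowed. Exchange arguments for non-convex allocation and subset sum reductions to separable programs are classical (Ginsberg, 1974; Sahni, 1974). Lemma B.2 is an algorithmic form of the analytic parametrizations of Yomdin (2014). For $p=1$ we adapt the knapsack-cover inequalities of Carr et al. (2000) and their rounding by Kolliopoulos and Young (2005) and Chekuri and Quanrud (2019); see Fielbaum et al. (2019) for non-linear covering. Set cover was used for the hardness of certifying ReLU networks by Weng et al. (2018).

## 3. Conclusion

We have classified the certification of NPCs for all rational and infinite exponents and determined what approximation can achieve. Unless P = NP, only the $\ell_1$-, $\ell_2$- and $\ell_\infty$-distances admit certificates with a factor polynomial in $n$ and $d$. These are worst-case statements. The new algorithm for $q\le p-1$ is meant to locate the complexity boundary, and the degree of its running time depends on $p$ and $q$.

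# Appendix

## A. Preliminaries

We write $x_l$ and $w_{i,l}$ for coordinates. Constants in $O(\cdot)$, $\Omega(\cdot)$ and $\asymp$ depend only on $p$ and $q$. Subset sum, partition, 3-SAT and positive 1-in-3-SAT are NP-complete (Garey and Johnson, 1979).

**Changing the domain.** The point $w_j$ is always feasible, so minimizers lie within $\ell_\infty$-distance $\|z-w_j\|_1$ of $z$. Hence $\mathbb R^d$ can be replaced by a large cube. A translation and a uniform scaling map any cube to $[0,1]^d$. Thus hardness on $\mathbb R^d$, or on a cube depending on the instance, implies hardness on $[0,1]^d$.

**Real algebra.** Rational powers are semialgebraic. A semialgebraic subset of $\mathbb R$ is a finite union of points and intervals, and a semialgebraic function of one variable is piecewise constant or strictly monotone. We also use the following consequence of cylindrical decomposition (Basu et al., 2006, Chapters 10 and 11).

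**Fact A.1.** Consider first-order formulas over the reals with rational coefficients and a bounded total number of variables. In time polynomial in the length of the formula and in the degrees, one can eliminate quantifiers, decide whether the defined set is empty, and otherwise compute an algebraic point of it. The non-zero coordinates of this point have modulus between $2^{-\mathrm{poly}}$ and $2^{\mathrm{poly}}$. They can be approximated to $k$ bits in time also polynomial in $k$.

**Normal form for two prototypes.** Let $p<\infty$ and write $\rho=\rho_p^q(z)_{i,j}$. Translate and reflect coordinates so that $w_i=-a$ and $w_j=a$ with $a\ge0$. Drop the coordinates with $a_l=0$; if none remain, then $\rho=0$. The constraint becomes

$$\sum_l h_{a_l}(x_l)\ge0,\qquad h_a(x)=|x+a|^p-|x-a|^p .$$

We call this sum the *gain*, and for $q<\infty$ we call $\sum_l|x_l-z_l|^q$ the *cost*. The function $h_a$ is odd and non-decreasing, and $h_{ta}(tx)=t^ph_a(x)$ for $t>0$. For $p>1$ put $\phi(x)=\operatorname{sign}(x)|x|^{p-1}$. Then

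$$h_a(x)=p\int_{-a}^a\phi(x+u)\,du,\qquad h_a'(x)=p(p-1)\int_{-a}^a|x+u|^{p-2}\,du>0. \tag{1}$$

For $q<\infty$, every minimizer satisfies $z_l\le x_l\le z_l+W$, where $W=1+\|z-a\|_1$.

**Lemma A.2.** Let $1<p<\infty$. One can compute $C\le2^{\mathrm{poly}(L)}$ with the following property. If $x\in\mathcal X$, $x\ge z$, has gain at least $-\theta$ with $0\le\theta\le1/C$, then $\rho\le\|x-z\|_q+C\theta$.

*Proof.* If the gain is negative, some $x_l$ lies in $[z_l,0)$. By (1), $h'_{a_l}\ge\mu$ on $[z_l,a_l]$ for a computable $\mu=2^{-\mathrm{poly}(L)}$. If $\theta/\mu\le a_l$, raising $x_l$ by $\theta/\mu$ keeps it in this interval and gives a feasible point of $\mathcal X$. ∎

## B. Proof of Theorem 2.3: the polynomial cases

**Proof for case $p\in\{2,\infty\}$.** For $p=2$ the feasible set is a rational polyhedron. For $p=\infty$ it is the union of the $2d$ rational polyhedra

$$\{x\in\mathcal X:\ \pm(x_l-w_{i,l})\ge\|x-w_j\|_\infty\}.$$

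The ellipsoid method minimizes $\|x-z\|_q$ over each of them to the required precision (Grötschel et al., 1988). For $q=\infty$ these are linear programs, and the value is obtained exactly. ∎

**Proof for case $q=\infty$, $p<\infty$.** This is the bisection of Voráček and Hein. Within radius $t$, the gain is largest at $z+t\mathbf 1$ clipped to $\mathcal X$. Evaluating it with error $\theta$ shows either $\rho>t$ or, by Lemma A.2, $\rho\le t+2C\theta$. For $p=1$ the evaluation is exact. ∎

For the rest of this section let $\mathcal X=\mathbb R^d$ and $2<p<\infty$, and assume $q<p-1$ or $q=p-1\ge2$. Put $s=p-2$. By (1),

$$h_a'(x)\asymp a(|x|+a)^s,\qquad h_a''(x)=p(p-1)\big(|x+a|^s-|x-a|^s\big). \tag{2}$$

For $x\ge z_l$ define

$$R_l(x)=\frac{(x-z_l)^{q-1}}{h'_{a_l}(x)},$$

with $0^0=1$. The cost of coordinate $l$, viewed as a function of its gain, has derivative $qR_l$.

Let $m_l$ be the largest $m\in[z_l,z_l+W]$ such that $R_l$ is strictly increasing on $[z_l,m]$. Let $\xi_l(\lambda)$ be the point of $[z_l,m_l]$ at which $R_l$ is closest to $\lambda$. The function $\xi_l$ is continuous and semialgebraic. Fix an integer $\Lambda\ge W^{q-1}/h'_{a_1}(0)$ of polynomial bit length.

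**Lemma B.1.** There is a constant $K=K(p,q)$ such that, for some minimizer $x$ and some $\lambda\in[0,\Lambda]$, we have $x_l=\xi_l(\lambda)$ for all but at most $K$ coordinates.

*Proof.* Call $l$ *exceptional* if $x_l>m_l$. Choose a minimizer with the fewest exceptional coordinates, and put $\lambda=\min_lR_l(x_l)\in[0,\Lambda]$.

If $x_l>z_l$, then $R_l(x_l)=\lambda$. Otherwise we could lower the cost by transferring a little gain from $l$ to a coordinate attaining the minimum. Hence $x_l=\xi_l(\lambda)$ for every non-exceptional $l$, including those with $x_l=z_l$. It remains to bound the number of exceptional coordinates.

*Case $q=p-1\ge2$.* Here $s\ge1$, so $F=(h'_{a_l})^{1/s}$ is convex by (1) and Minkowski's inequality. The derivative of $R_l(t)^{1/s}=(t-z_l)/F(t)$ has the sign of $F(t)-(t-z_l)F'(t)$. By convexity this expression is non-increasing for $t\ge z_l$. So for exceptional $l$, the function $R_l$ is non-increasing on $[m_l,\infty)$, and there the cost is concave in the gain.

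Suppose two coordinates are exceptional. Vary them over these half-lines while keeping their total gain fixed. The cost is then a concave function on a compact segment, so it is minimized at an endpoint. This gives a minimizer with fewer exceptional coordinates, a contradiction. Thus $K=1$ suffices.

*Case $q<p-1$.* At most one exceptional coordinate has $R_l'(x_l)<0$. Indeed, for two such coordinates the cost would be locally strictly concave under a transfer of gain between them. Let $E$ be the set of exceptional coordinates with $R_l'(x_l)\ge0$.

If $q=1$, then $R_l=1/h'_{a_l}$ has positive derivative at negative arguments and negative derivative at positive ones. So $E$ is empty.

Let $q>1$ and define

$$T(v)=v-(q-1)\frac{h_1'(v)}{h_1''(v)},\qquad v>0.$$

For $t>z_l$, logarithmic differentiation shows that $R_l'(t)>0$ if $t\le0$. If $t>0$, it shows that $R_l'(t)$ has the sign of $z_l/a_l-T(t/a_l)$.

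We have $T(v)\to-\infty$ as $v\to0$, and $T(v)\sim(1-(q-1)/s)\,v\to\infty$ as $v\to\infty$. Being semialgebraic, the continuous function $T$ is strictly increasing near $0$ and near $\infty$. Choose a compact interval $Y\subset(0,\infty)$ such that $T$ is strictly increasing on either side of $Y$ and takes its minimum and maximum over $Y$ at the left and right endpoint, respectively. Then $v'<v$ and $T(v')\ge T(v)$ imply $v',v\in Y$.

Let $l\in E$. As $R_l$ is not strictly increasing on $[z_l,x_l]$, some $t\in(z_l,x_l)$ has $R_l'(t)\le0$. Then $t>0$ and

$$T(t/a_l)\ge z_l/a_l\ge T(x_l/a_l).$$

So $t/a_l$ and $x_l/a_l$ lie in $Y$, which gives $|x_l|,|z_l|=O(a_l)$. Moreover,

$$\frac{x_l-z_l}{a_l}\ge\frac t{a_l}-T\Big(\frac t{a_l}\Big)\ge(q-1)\min_Y\frac{h_1'}{h_1''}>0.$$

Thus $x_l-z_l\asymp a_l$, and (2) gives $\lambda=R_l(x_l)\asymp a_l^{q-p}$. Since $q\neq p$, there is a number $A$ with $a_l\asymp A$ for all $l\in E$.

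Now reset all coordinates in $E$ to $z_l$. This loses gain $O(|E|A^p)$ and saves cost $\asymp|E|A^q$. Spend the saved cost on one of these coordinates, which then moves by $D\asymp|E|^{1/q}A$. By (2), the gain increases by

$$\Omega(AD^{p-1})=\Omega\big(|E|^{(p-1)/q}A^p\big).$$

Since $(p-1)/q>1$, this exceeds the loss once $|E|$ is larger than a constant. We would then have a point with the same cost and positive gain, and moving it slightly towards $z$ would contradict optimality. ∎

The sum of the contributions of the $\xi_l$ can have exponential algebraic degree, so Fact A.1 does not apply to it directly. We first approximate each term.

**Lemma B.2.** Let $f(\lambda)$ be $(\xi_l(\lambda)-z_l)^q$ or $h_{a_l}(\xi_l(\lambda))$. In time polynomial in $L$ and $k$, one can divide $[0,\Lambda]$ into rational intervals and find on each of them a rational polynomial within $2^{-k}$ of $f$.

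*Proof.* The graph of $f$ is defined by a fixed formula with parameters $a_l,z_l,W$, and it has empty interior. Quantifier elimination therefore gives a non-zero integer polynomial $P(\lambda,v)$ that vanishes on the graph and has bounded degree and polynomial bit length. Remove repeated factors and factors independent of $v$. Since $f$ is continuous, $P$ still vanishes on the graph. Let $Z\subset\mathbb C$ consist of the zeros of the leading coefficient and of the discriminant of $P$ with respect to $v$. Then $|Z|=O(1)$.

By Fact A.1, compute a rational $\delta\in[2^{-\mathrm{poly}},1]$ such that $f$ varies by at most $2^{-k-1}$ on subintervals of length $\delta$. Bisect $[0,\Lambda]$ recursively, stopping at an interval $I$ when $|I|\le\delta$ or $\operatorname{dist}(I,Z)\ge3|I|$. Fact A.1 decides the second condition. The depth is polynomial, and only $O(1)$ intervals are split at each depth.

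If $|I|\le\delta$, a constant approximates $f$ on $I$. Otherwise, the roots of $P(\lambda,\cdot)$ are distinct holomorphic functions on the open $3|I|$-neighborhood of $I$. By continuity, $f$ equals one of them on $I$. On the $2|I|$-neighborhood the leading coefficient has modulus at least $\delta^{O(1)}$, so the roots are bounded there by some $M=2^{\mathrm{poly}}$.

Cauchy's estimate gives $|f^{(N)}|/N!\le M(2|I|)^{-N}$ on $I$. Interpolation at $N$ equally spaced points thus has error at most $M2^{-N}$, so a polynomial $N$ suffices. The Lagrange basis polynomials are bounded by $N^N$ on $I$. Hence polynomially many bits of the interpolated values suffice, and Fact A.1 provides them. ∎

**Proof for case $q<p-1$ or $q=p-1\ge2$.** Apply Lemma B.2 to all $2d$ functions with error $\theta/d$, and take the common refinement of the subdivisions. For each resulting closed interval $I$ and each set $E$ of at most $K$ coordinates, consider the points with

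$$x_l=\xi_l(\lambda)\ \ (l\notin E),\qquad x_l\in[z_l,z_l+W]\ \ (l\in E),\qquad\lambda\in I.$$

Replace the cost and gain of each $l\notin E$ by its polynomial. Let $B$ be the least approximate cost, over all $I$ and $E$, subject to the approximate gain being at least $-\theta$.

There are polynomially many pairs $(I,E)$, and each involves a bounded number of variables. So $B$ can be computed to any precision by Fact A.1 and bisection. Lemma B.1 shows that $B$ exceeds the optimal cost by at most $\theta$. Together with Lemma A.2 this gives

$$\rho-2C\theta\le(B+\theta)^{1/q}\le\rho+(2\theta)^{1/q}.$$

Taking $\theta=2^{-\mathrm{poly}(L,k)}$ finishes the proof. ∎

## C. Proof of Theorem 2.3: the hard cases

**Proof for case $p=1$, $q<\infty$.** This case is due to Voráček and Hein; we include a short argument. Take a partition instance $s_1,\dots,s_d$ with sum $S$. For a small $\gamma=2^{-\mathrm{poly}}$, set $w_j=0$ and $w_{i,l}=\gamma s_l$, and choose a rational $z_l$ within $\gamma$ of $s_l^{1/q}$.

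Clipping $x$ to $0\le x\le z$ preserves feasibility and does not increase the cost. On this box the constraint reads $2\sum_l(\gamma s_l-x_l)^+\ge\gamma S$. If a set of weight $S/2$ exists, setting its coordinates to zero is feasible and costs at most $S/2+1/8$. Otherwise, for every feasible $x$ the set $\{l:x_l<\gamma s_l\}$ has weight at least $(S+1)/2$, so the cost is at least $S/2+3/8$. ∎

Now let $1<p<\infty$, $p\ne2$ and $q<\infty$. Define

$$H_{\tau,c}(x)=pc\int_{-1}^1\phi(x+\tau cu)\,du .$$

This equals $h_{\tau c}(x)/\tau$ for $\tau>0$ and $2pc\,\phi(x)$ for $\tau=0$. Three settings cover the remaining claims:

- **(a)** $q>p-1$, on $\mathbb R^d$. Put $\tau_0=0$.
- **(b)** $1<q=p-1<2$, on $\mathbb R^d$. Put $\tau_0=1$.
- **(c)** $p>2$ and $q\le p-1$, on a cube. Put $\tau_0=0$.

For $c>0$ and $\zeta\in\mathbb R$, consider $\Phi(x)=|x-\zeta|^q-H_{\tau_0,c}(x)$. Its domain is $\mathbb R$ in (a) and (b). In (c) we require $\zeta<0$ and use the domain $(-\infty,|\zeta|]$. We call $(c,\zeta)$ a **switch with gap $\Delta$** if $\Phi$ is coercive, has exactly two minimizers $x^0<x^1$, and

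$$H_{\tau_0,c}(x^1)-H_{\tau_0,c}(x^0)=\Delta.$$

**Lemma C.1.** In each setting there is a rational $\Delta_0>0$ such that switches exist for all gaps in $(0,\Delta_0]$.

*Proof.* We use the following observation. Consider a continuous, locally uniformly coercive family of functions with a parameter ranging over an interval, and a non-empty open interval $J$. Suppose each derivative has the sign of a strictly decreasing function on $J$, and of a strictly increasing function on either side of $J$. Then no minimizer lies in $J$, and at most one lies on each side. Suppose also that the minimizer is to the left of $J$ for one parameter and to the right for another. Then some parameter gives exactly two minimizers, since a minimizer that is always unique would vary continuously.

*Settings (a) and (c).* Let $\Psi_\lambda(v)=|v+1|^q-\lambda\phi(v)$ for $\lambda>0$, restricted to $v\le1$ in (c). This function is coercive and decreases for $v<-1$, so we may assume $v\ge-1$. For $v>-1$, $v\ne0$, its derivative has the sign of $qR(v)-\lambda(p-1)$, where

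$$R(v)=(v+1)^{q-1}|v|^{2-p},\qquad\frac{R'(v)}{R(v)}=\frac{(q-p+1)v-(p-2)}{v(v+1)}.$$

In (a), let $J$ be the open interval between $0$ and $(p-2)/(q-p+1)$; the latter number is non-zero and at least $-1$. In (c), let $J=(0,1)$. In both settings $R$ is strictly decreasing on $J$ and strictly increasing on either side, where a side may be a single point.

To the right of $J$ we have $\Psi_\lambda\ge1-\lambda>\Psi_\lambda(-1)$ when $\lambda<1/2$, so the minimizer is then on the left. For large $\lambda$ it is on the right, since $\phi$ is strictly increasing. Hence some $\lambda$ gives exactly two minimizers. For every $t>0$, the function

$$t^q\Psi_\lambda(x/t)=|x+t|^q-\lambda t^{q-p+1}\phi(x)$$

then yields a switch. Its gap is proportional to $t^q$, so every positive gap occurs.

*Setting (b).* Put $s=p-2=q-1\in(0,1)$ and

$$F(x)=\Big(\frac12\int_{-1}^1|x+u|^s\,du\Big)^{1/s},\qquad\text{so that }h_1'=2pqF^s.$$

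The function $F$ is positive, even and continuously differentiable, and $F(x)/x\to1$ as $x\to\infty$. On $[-1,1]$ it is strictly convex, because $F^s$ is a positive multiple of $(1+x)^{s+1}+(1-x)^{s+1}$ and $1/s>1$. On $[1,\infty)$ it is strictly concave by the reverse Minkowski inequality. Thus $F'\le0$ on $(-\infty,0]$, and $F'$ increases strictly on $[0,1]$ to a value $m^*>1$, after which it decreases strictly towards $1$.

Fix $m\in(1,m^*)$. Put $t=m^{-s}/(2p)$ and $G_m(x)=mx-F(x)$, and let $J$ be the bounded interval $\{F'>m\}$. The function

$$\Psi_\zeta(x)=|x-\zeta|^q-t\,h_1(x)$$

is coercive because $m>1$, and its derivative has the sign of $G_m(x)-m\zeta$. Here $G_m$ is strictly decreasing on $J$ and strictly increasing on both sides, with limits $\pm\infty$ at $\pm\infty$. The minimizer is therefore to the left of $J$ for very negative $\zeta$ and to the right for large $\zeta$. So some $\zeta_m$ gives exactly two minimizers $x^0<x^1$, one on each side.

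Both minimizers solve $G_m(x)=m\zeta_m$. Hence $m\zeta_m$ lies between the values of $G_m$ at the endpoints of $J$. As $m\uparrow m^*$, the interval $J$ shrinks to $\{1\}$, and so $m\zeta_m\to G_{m^*}(1)$. The minimizers stay bounded and $G_{m^*}$ is strictly increasing, so $x^0,x^1\to1$.

Since $q-p=-1$, we have $t^q\Psi_{\zeta_m}(x/t)=|x-t\zeta_m|^q-h_t(x)$. This is a switch with positive gap $t^p(h_1(x^1)-h_1(x^0))$, which tends to $0$. The set of attainable gaps is semialgebraic, so it contains an interval $(0,\Delta_0]$. ∎

**Proof for settings (a), (b) and (c).** Take a subset sum instance with positive integers $s_1,\dots,s_N$ and target $S>0$. Let $\omega=\Delta_0/\max_ls_l$.

*Step 1: encoding the instance.* For each $l$ take a switch $(c_l,z_l)$ with gap $\omega s_l$, functions $H_l,\Phi_l$ and minimizers $x_l^0,x_l^1$. By coercivity there is $\kappa_l>0$ such that

$$\Phi_l(x)\le\min\Phi_l+\kappa_l\quad\Longrightarrow\quad|H_l(x)-H_l(x_l^\sigma)|\le\frac{\omega}{4N}\ \text{ for some }\sigma\in\{0,1\}. \tag{3}$$

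The requirements on $(c_l,z_l,x_l^0,x_l^1,\kappa_l)$ form a fixed first-order formula with rational parameters. So Fact A.1 computes such a tuple in polynomial time. Choose a rational $\kappa=2^{-\mathrm{poly}}$ with $\kappa\le\min\{1,\omega/4,\min_l\kappa_l/2\}$, and put

$$b=\sum_lH_l(x_l^0)+\omega S,\qquad B=b+\sum_l\min\Phi_l>0.$$

In this proof, gain means $\sum_lH_l(x_l)$. If $\sigma\in\{0,1\}^N$ solves the instance, the point $(x_l^{\sigma_l})_l$ has gain $b$ and cost $B$.

Conversely, suppose $x$ has cost at most $B+\kappa$ and gain at least $b-\kappa$. Then

$$0\le\sum_l\big(\Phi_l(x_l)-\min\Phi_l\big)=(\text{cost}-B)-(\text{gain}-b)\le2\kappa.$$

So the gain is at most $b+\kappa$, and (3) applies to every coordinate. The resulting $\sigma$ satisfies $\omega|\sum_l\sigma_ls_l-S|\le\kappa+\omega/4<\omega$, and therefore solves the instance.

*Step 2: removing the threshold $b$.* Add a coordinate with $z_0=M$ and $c_0=-(b-\kappa/2)/(2pM^{p-1})$. Its gain is

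$$H_{\tau_0,c_0}(x_0)=-\Big(b-\frac\kappa2\Big)\cdot\frac12\int_{-1}^1\phi\Big(\frac{x_0+\tau_0c_0u}{M}\Big)du.$$

For sufficiently large $M=2^{\mathrm{poly}}$, this is within $\kappa/8$ of $-(b-\kappa/2)$ whenever $|x_0-M|\le B+1$. In a yes-instance, some point of cost $B$ now has total gain at least $3\kappa/8$. In a no-instance, every point of cost at most $B+\kappa$ has total gain at most $-3\kappa/8$.

*Step 3: rounding.* Replace all $c_l,z_l$ by rational approximations with error $2^{-k}$, and replace $\tau_0$ by $\tau=\max\{\tau_0,2^{-k}\}$. All parameters, and all points of cost at most $B+1$, are bounded by $2^{\mathrm{poly}}$. On this range, cost and gain are Hölder continuous in $(x,z,c,\tau)$ with a fixed exponent and constant $2^{\mathrm{poly}}$. For a polynomial $k$, both therefore change by less than $\kappa/8$. In (c) this includes moving points by at most $2^{-k}$ per coordinate to respect the changed upper bounds $|z_l|$.

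Take the prototypes $w_i=-\tau c$ and $w_j=\tau c$. Their constraint says exactly that the total gain is non-negative. In (c) use the cube $\prod_{l=0}^N[\,|z_l|-D,\,|z_l|\,]$. For large enough $D=2^{\mathrm{poly}}$ and $k$, it contains $z$, both prototypes and the point from the yes-instance.

The optimal cost is at most $B+\kappa/8$ in a yes-instance and at least $B+7\kappa/8$ in a no-instance. Polynomially many bits of $\rho$ and $B$ distinguish the two. ∎

## D. Proof of Proposition 2.4

By Theorem 2.3 we may assume $p,q<\infty$. Use the normal form and put $Q=\lceil2d/\gamma\rceil$. For a trial radius $t>0$, consider the points $z+tu/Q$ clipped to $\mathcal X$, where

$$u\in\mathbb Z_{\ge0}^d,\qquad\sum_l\lfloor u_l^q\rfloor\le(Q+d)^q.$$

If $\rho\le t$, rounding a minimizer upwards shows that one of these points is feasible. Each of them has $\|u\|_q\le Q+2d$ and thus lies within $(1+\gamma)t$ of $z$.

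Dynamic programming over the coordinates and the integer budget finds their largest gain with error $\theta$, and exactly if $p=1$. By Lemma A.2 we learn that $\rho>t$ or that $\rho\le(1+\gamma)t+2C\theta$. Bisection on $t\in[0,W]$, returning the lower endpoint, proves the claim. ∎

## E. Proof of Theorem 2.5

The first inequality holds because dropping constraints cannot increase a minimum. For the second, fix $j$, translate so that $w_j=0$, and put

$$t=\max_i\rho_\infty^\infty(z)_{i,j},\qquad D'=(\|z\|_\infty-2t)^+.$$

Let $x'$ be $z$ clipped to $[-D',D']^d$. It lies coordinatewise between $z$ and $w_j$, hence in $\mathcal X$. Also $\|x'-z\|_\infty\le2t$ and $\|x'\|_\infty=D'$. We show that $x'$ satisfies all constraints. This is clear if $D'=0$.

Let $D'>0$ and fix $i$. There is a point $x$ with $\|x-z\|_\infty\le t$ and $\|x-w_i\|_\infty\ge D$, where $D=\|x\|_\infty\ge D'+t$. We claim that $\|x-x'\|_\infty\le D-D'$:

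- If $|z_l|\le D'$, then $x_l'=z_l$, so $|x_l-x_l'|\le t\le D-D'$.
- If $z_l>D'$, then $x_l'=D'$ and $D'-t<x_l\le D$.
- The case $z_l<-D'$ is symmetric.

Consequently $\|x'-w_i\|_\infty\ge D-(D-D')=\|x'\|_\infty$. Thus $r_\infty^\infty(z)_j\le2t$, and we minimize over $j$. ∎

## F. Proof of Theorem 2.6

For the algorithms it suffices to treat each $j$ separately. Every reduction is on $\mathbb R^d$ and has a single prototype $w_j=0$ outside class $y$. The reductions also have additive gaps of at least $2^{-\mathrm{poly}}$, so they prove NP-hardness in the sense of Definition 2.2. For $p=2$ the feasible set is a rational polyhedron, and the argument of Appendix B applies.

**Proof for case $p=1$: algorithms.** Translate and reflect so that $w_j=0$ and $z\ge0$. For every $w$, the function $|x-w|-|x|$ does not decrease as $x$ moves towards $0$. We may therefore restrict to $x=z-\delta$ with $0\le\delta\le z$, and these points lie in $\mathcal X$. The constraints become

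$$\sum_lf_{il}(\delta_l)\ge b_i\qquad(i\in I_y),$$

where each $f_{il}$ is non-decreasing, 2-Lipschitz and zero at $0$. For $q=\infty$, bisection over $t$ with $\delta_l=\min\{t,z_l\}$ solves the problem, as Voráček and Hein observed.

Let $q<\infty$ and $r=r_1^q(z)_j$. If all $b_i\le0$, then $r=0$. Otherwise $r\ge r_0:=\max_ib_i/(2d)$.

*Discretization.* Put $\gamma=1/n$. Restrict $\delta_l$ to the *levels* $0$, $z_l$, and the numbers $(\gamma r_0/d)(1+\gamma)^m\le z_l$ with $m\in\mathbb Z_{\ge0}$. There are polynomially many levels. Rounding a minimizer up to levels preserves feasibility and gives norm at most $(1+2\gamma)r$.

Give level $t$ a rational cost $c(t)\in[t^q/(1+\gamma),t^q]$. The least cost $\mathrm{OPT}$ of a feasible level vector satisfies

$$r^q/(1+\gamma)\le\mathrm{OPT}\le(1+2\gamma)^qr^q. \tag{4}$$

*Relaxation.* For a level vector $\beta$, put $b_i^\beta=b_i-\sum_lf_{il}(\beta_l)$. If $b_i^\beta>0$, define

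$$g_{il}^\beta(t)=\min\big\{1,\ (f_{il}(t)-f_{il}(\beta_l))^+/b_i^\beta\big\}.$$

For a budget $B$, let $P_B$ be the polytope of tuples $(\pi_l)$ of probability distributions on the levels that satisfy $\sum_l\mathbb E_{\pi_l}c\le B$ and

$$\sum_l\mathbb E_{\pi_l}\,g_{il}^\beta\ge1\qquad\text{for all }\beta,i\text{ with }b_i^\beta>0. \tag{5}$$

The point masses at any feasible level vector satisfy (5). Hence $P_B=\emptyset$ implies $\mathrm{OPT}>B$.

*Rounding.* Choose an integer $A=(1+o(1))\ln n$ with $A\ge2$ and $nA^2e^{1-A}\le1$. Given distributions $\pi_l$ within the budget, let $\beta_l$ be the largest level with $\pi_l([\beta_l,\infty))\ge1/A$. We claim that if (5) holds for this one $\beta$, then

$$\mathrm{OPT}\le\frac{A^2}{A-1}B. \tag{6}$$

Draw the $\delta_l$ independently. Give each level $t>\beta_l$ probability $A\pi_l(t)$, and give $\beta_l$ the remaining probability, which is at most $A\pi_l(\beta_l)$. The expected cost is at most $AB$.

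Constraints with $b_i^\beta\le0$ always hold, since $\delta\ge\beta$. Any other constraint holds whenever $X_i=\sum_lg_{il}^\beta(\delta_l)\ge1$. The variable $X_i$ is a sum of independent $[0,1]$-valued variables with mean at least $A$, so

$$\Pr(X_i<1)\le A\,\mathbb E A^{-X_i}\le A\,e^{-(1-1/A)\mathbb EX_i}\le Ae^{1-A}\le\frac1{nA}.$$

Thus $\delta$ is feasible with probability at least $1-1/A$. Conditioning on this event proves (6).

*The certificate.* Run the ellipsoid method on $P_B$ (Grötschel et al., 1988). At each query point, check the distribution constraints, the budget, and (5) for the associated $\beta$. In polynomial time, either $P_B$ is shown to be empty, or a query point passes all checks and (6) holds.

Start at a budget of polynomial bit length below $r_0^q/(1+\gamma)$, and multiply it by $1+\gamma$ until the second outcome occurs. At that point

$$B/(1+\gamma)\le\mathrm{OPT}\le A^2B/(A-1).$$

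By (4), this gives a deterministic $((1+o(1))\ln n)^{1/q}$-certificate. ∎

**Proof for case $p=1$, $q<\infty$: hardness.** For every $\eta'>0$, the minimum size of a set cover on $n$ elements is NP-hard to approximate within $(1-\eta')\ln n$ (Dinur and Steurer, 2014). Let the sets be $S_1,\dots,S_N$, let element $i$ lie in $k_i\ge1$ of them, and let $k^*$ be the minimum size of a cover.

Fix a small rational $\gamma>0$ and put $z=(0,1,\dots,1)\in\mathbb R^{N+1}$. For each element $i$, take a prototype with $w_{i,0}=\gamma(k_i-1)$, with $w_{i,l}=\gamma$ if $i\in S_l$, and with zeros elsewhere. As above we may assume $0\le x\le z$. There, constraint $i$ reads

$$2\sum_{l:\,i\in S_l}(\gamma-x_l)^+\ge\gamma.$$

Setting the coordinates of a cover to zero is feasible. Conversely, for every feasible $x$ the sets with $x_l<\gamma$ form a cover. Hence

$$(1-\gamma)(k^*)^{1/q}\le\epsilon_1^q(z)\le(k^*)^{1/q}.$$

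Choosing $\gamma$ with $(1-\gamma)^q>1-\eta$ proves the claim. ∎

**Proof for case $p=\infty$.** We have $\epsilon_\infty^\infty\le\epsilon_\infty^q\le d^{1/q}\epsilon_\infty^\infty$. By Theorem 2.5 and Appendix B, computing $\underline\epsilon_\infty^\infty$ is therefore a $2d^{1/q}$-certificate, where $1/\infty=0$.

For hardness, take a 3-SAT formula with $N$ variables in which no clause contains complementary literals. For an integer $K\ge1$, let $d=N+K$. Let $z$ be $0$ on the first $N$ coordinates and $2K+2$ on the last $K$. Each clause gives a prototype $w_i$. It equals $-2K$ at the variables occurring positively in the clause, $2K$ at those occurring negatively, and agrees with $z$ elsewhere.

If $\sigma\in\{\pm1\}^N$ satisfies the formula, then both points

$$(\sigma,\,2K+1,\dots,2K+1)\qquad\text{and}\qquad(2\sigma,\,2K+2,\dots,2K+2)$$

are feasible. Indeed, a true literal of clause $i$ gives a coordinate with $|x_l-w_{i,l}|=\|x\|_\infty$. Thus $\epsilon_\infty^\infty(z)\le1$ and $\epsilon_\infty^q(z)\le2N^{1/q}$.

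Suppose the formula is unsatisfiable and $x$ is feasible. If $\|x\|_\infty\le2K$, the last $K$ coordinates give $\|x-z\|_q\ge2K^{1/q}$. Otherwise, take a clause $i$ falsified by the signs of $x_1,\dots,x_N$, counting zero as positive. Some coordinate has $|x_l-w_{i,l}|>2K$. If $l$ is not a variable of the clause, then $|x_l-z_l|>2K$. If it is, then $x_lw_{i,l}\ge0$, so $|x_l-z_l|=|x_l|>4K$. In all cases $\epsilon_\infty^q(z)\ge2K^{1/q}$.

For $q=\infty$ the gap is $2$. For $q<\infty$ it is $(K/N)^{1/q}$. This exceeds $d^{(1-\eta)/q}$ when $K$ is a sufficiently large fixed power of $N$. ∎

**Proof for case $1<p<\infty$, $p\neq2$.** Let $g(t)=|t+1|^p-|t|^p$. Then

$$|t-1|^p-|t|^p=-g(t-1),\qquad g'(t)=p(p-1)\int_0^1|t+u|^{p-2}\,du>0.$$

The ratio $g'(t)/g'(t-1)$ is strictly increasing on a unit interval $[t_0,t_1]$:

- For $p>2$, take $[-\frac12,\frac12]$. There the numerator increases and the denominator decreases.
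- For $p<2$, take $[2,3]$. On $(0,\infty)$ the function $g'$ is strictly log-convex, as an integral of strictly log-convex functions.

Let $U$ and $V$ be the increasing affine rescalings of $g(t)$ and $g(t-1)$ that equal $0$ at $t_0$ and $1$ at $t_1$. Then $U\circ V^{-1}$ is strictly convex on $[0,1]$, so $U<V$ on $(t_0,t_1)$.

*Step 1: a system of inequalities.* Take a positive 1-in-3-SAT instance with $N$ variables. For each clause $\mathcal C$ impose

$$U(x_l)\ge0,\quad V(x_l)\le1\quad(l\in\mathcal C),\qquad\sum_{l\in\mathcal C}U(x_l)\ge1,\qquad\sum_{l\in\mathcal C}V(x_l)\le1. \tag{7}$$

The first two conditions give $x_l\in[t_0,t_1]$. The last two then force $U(x_l)=V(x_l)$. Hence (7) holds exactly when one variable of $\mathcal C$ equals $t_1$ and the other two equal $t_0$.

Each inequality in (7) can be written as

$$\sum_{l=1}^N\big(|x_l-a_l|^p-|x_l|^p\big)\ge b, \tag{8}$$

where $a\in\{0,\pm1\}^N$ and $b$ is one of four constants depending only on $p$. The *relaxed* inequality has $b-\kappa$ in place of $b$.

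For small $\kappa$, the relaxed solutions for one clause lie in $[t_0-1,t_1+1]^3$. These compact sets decrease to the three exact solutions as $\kappa\downarrow0$. Fix $\kappa>0$, depending only on $p$, such that each relaxed solution has exactly one coordinate above $(t_0+t_1)/2$. Then any solution of the whole relaxed system yields a valid assignment.

*Step 2: realizing the system by prototypes.* Let $G\ge1$ be an integer and let $M=C_pG$ for a sufficiently large integer constant $C_p$. Add a coordinate $x_0$ and put $z=(M,t_0,\dots,t_0)$. For each inequality (8), take the prototype $w_i=(a_0,a)$, where $a_0$ is a rational number of bit length $O(\log M)$ with

$$|p\,a_0M^{p-1}-(b-\kappa/2)|\le\kappa/4.$$

Suppose $|x_0-M|\le G$. By the mean value theorem,

$$|x_0-a_0|^p-|x_0|^p=-p\,a_0M^{p-1}\big(1+O(1/C_p)\big)\in[-b,\,-b+\kappa].$$

For such $x_0$, inequality (8) therefore implies $\|x-w_i\|_p\ge\|x\|_p$. This constraint in turn implies the relaxed form of (8).

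If the instance has a solution, it gives a feasible point in $\{M\}\times\{t_0,t_1\}^N$, so $\epsilon_p^q(z)\le N$. If it has none, no feasible point satisfies $|x_0-M|\le G$, so $\epsilon_p^q(z)\ge G$.

Neither $n$ nor $d$ depends on $G$, and the construction takes time polynomial in $n+d+\log G$. Taking $G=2N\cdot2^{(n+d)^c}$ completes the proof. ∎
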